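\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage{amssymb,mathtools,hyperref}
\allowdisplaybreaks \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\Om{\Omega}
\def\la{\lambda}
\def\e{\epsilon}
\def\C{\mathbb C}
\def\A{\mathcal A}
\DeclareMathOperator{\re}{Re}

\title[Annuli on the boundary of a Blaschke-Santal\'o diagram]{Annuli at the two ends of the torsion-eigenvalue diagram of planar domains with one hole}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Blaschke-Santal\'o diagram of the first Dirichlet eigenvalue and the torsional rigidity for bounded planar domains of unit area with at most one hole. We prove that the concentric annulus is the unique maximizer of the torsional rigidity at prescribed eigenvalue, provided that the eigenvalue is either close enough to that of the disk or large enough. The competitors need not be regular or close to an annulus. Thus, in these two ranges and in this class, the perforated disks used as test shapes by Lucardesi and Zucco cannot be improved. With two holes the statement fails for all large eigenvalues. The intermediate range is left open.
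\end{abstract}

\maketitle

\section{Introduction}

A Blaschke-Santal\'o diagram records the pairs of values that two shape functionals take on a class of sets. Each arc of its boundary is a one-parameter family of sharp inequalities, and only rarely can such an arc be computed. In this paper we compute two of them.

For a bounded open set $\Om\subset\mathbb R^2=\C$, the first Dirichlet eigenvalue and the torsional rigidity are
$$
\la_1(\Om)=\min_{\psi\in H^1_0(\Om)\setminus\{0\}}\frac{\int|\nabla\psi|^2}{\int\psi^2},\qquad
T(\Om)=\max_{\psi\in H^1_0(\Om)}\int(2\psi-|\nabla\psi|^2).
$$
They are attained by the first eigenfunction $\varphi_\Om\ge0$, normalized in $L^2$, and by the torsion function $w_\Om$. We extend both by zero and use the scale invariant coordinates
$$
X(\Om):=|\Om|\la_1(\Om),\qquad Y(\Om):=|\Om|^2/T(\Om).
$$
Disks correspond to the vertex $\mathbb V=(x_0,y_0)=(\pi j^2,8\pi)$, where $j$ is the first zero of the Bessel function $J_0$. The inequalities of Faber-Krahn, Saint-Venant, P\'olya and Kohler-Jobin read
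\begin{equation}\label{classical}
X\ge x_0,\qquad Y\ge y_0,\qquad Y\ge X,\qquad Y\le y_0(X/x_0)^2 .
\end{equation}

Lucardesi and Zucco \cite{LZ} studied the range of $(X,Y)$ on convex sets, and showed that its minimal slope at $\mathbb V$ is at most $32/[j^2(j^2-2)]\approx1.463$. In \cite[\S5.3]{LZ} they turn to the lower boundary without convexity. They test it with the perforated disks
$$
A_r:=\{r<|z|<1\},
$$
whose trajectory leaves $\mathbb V$ with the smaller slope $4J_1(j)^2\approx1.078$. We ask how far this example can be improved without changing its topology.

Let $\A_k$ be the class of bounded connected open sets with at most $k$ \emph{holes}, that is, bounded components of the complement. Set
$$
\mathcal D_k:=\{(X(\Om),Y(\Om)):\Om\in\A_k\},\qquad L_k(x):=\inf\{y:(x,y)\in\mathcal D_k\}.
$$
The points $(X(A_r),Y(A_r))$, $0<r<1$, form the graph of a function $L_\circ$ on $(x_0,+\infty)$; see Lemma \ref{annuli}. Our results are the following.

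\begin{theorem}[The diagram $\mathcal D_1$]\label{main}
There exist $x_2>x_1>x_0$ such that the following statements hold, with $I:=(x_0,x_1)\cup(x_2,+\infty)$.
\begin{itemize}
\item[1.] \emph{(Optimal shapes).} If $\Om\in\A_1$ and $X(\Om)\in I$, then $Y(\Om)\ge L_\circ(X(\Om))$. Equality holds if and only if $\Om$ is a concentric annulus.
\item[2.] \emph{(Boundary).} For $x\in I$, the point $(x,y)$ lies in the closure of $\mathcal D_1$ if and only if $L_\circ(x)\le y\le y_0(x/x_0)^2$.
\item[3.] \emph{(Tangent and asymptote).} We have
$$
\lim_{x\searrow x_0}\frac{L_1(x)-y_0}{x-x_0}=4J_1(j)^2,\qquad
L_1(x)=\frac{12}{\pi^2}\,x+\frac{4\pi^2(15-\pi^2)+o(1)}{5x}\quad\text{as }x\to+\infty .
$$
\end{itemize}
\end{theorem}

\begin{theorem}[The diagrams $\mathcal D_0$ and $\mathcal D_2$]\label{other}
The answer depends on the number of holes.
\begin{itemize}
\item[1.] \emph{(No holes).} $\displaystyle\lim_{x\searrow x_0}\frac{L_0(x)-y_0}{x-x_0}=\frac{32}{j^2(j^2-2)}$.
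\item[2.] \emph{(Two holes).} There is $c>0$ such that $L_2(x)\le\frac{12}{\pi^2}x-c<L_\circ(x)$ for all large $x$.
\end{itemize}
\end{theorem}

So the two slope bounds of \cite{LZ} are exact, the first in $\A_0$ and the second in $\A_1$. The thresholds $x_1,x_2$ come from compactness arguments and are not explicit. We do not know whether annuli are optimal for $x\in[x_1,x_2]$.

\medskip

Several related results have appeared since \cite{LZ}. The diagram of all open sets is known explicitly in dimension one \cite{BBP}. In higher dimension it is the region between two graphs \cite{BP}. Its minimal slope at $\mathbb V$ is positive by the reverse Kohler-Jobin inequality of \cite{BLNP}, whose constant is not explicit; see \cite{BBG} for nearly spherical sets. At the other end, Deng \cite{Deng} proved that $Y>\frac{12}{\pi^2}X$ for planar convex sets, with a sharp constant. These results do not identify an optimal planar shape on the lower boundary other than the disk. Annuli are known to be extremal in problems where the area of the holes \cite{PW} or the lengths of the boundary curves \cite{Hersch,ABG} are prescribed. Here neither is prescribed, and the two functionals compete.

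We borrow from \cite{Deng} the idea of applying P\'olya's torsion-perimeter inequality to the level sets of $w_\Om$; see also \cite{DP} for a sharp bound on the mean of $\varphi_\Om$ in the class $\A_1$. The first test function of Lemma \ref{profile} is Payne's \cite{Payne}. Conformal transplantation goes back to \cite{PS}, and the expansion for a small hole to \cite{Oz}. As in \cite{BDV,BLNP}, we first show that a good competitor is close to the candidate, and then use a second variation. We need neither existence nor regularity of optimal sets. The main difficulty is that the annuli degenerate at both ends, so the local estimates must be uniform.

Section \ref{sec-prel} collects the tools. Statement 1 of Theorem \ref{main} is proved in Proposition \ref{small} near the vertex and in Proposition \ref{large} at infinity; statements 2 and 3 are deduced in \S\ref{sec-end}. Theorem \ref{other} is proved in \S\ref{sec-zero} and \S\ref{sec-two}. Section \ref{sec-open} lists two open problems, and the Appendix contains a second variation computation.

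\section{Preliminaries}\label{sec-prel}

We write $B_\rho=\{|z|<\rho\}$, $B=B_1$, and
$$
\delta_X:=\log(X/x_0),\qquad\delta_Y:=\log(Y/y_0),\qquad F_b:=\log Y-b\log X .
$$
A hole reduced to a point does not affect $X$ or $Y$, and we always fill it. Then $w_\Om$ is continuous on $\C$ for $\Om\in\A_1$, and $\Om$ is conformally equivalent to $B$ or to some $A_r$.

\subsection{Known facts}

\begin{itemize}
\item[(F1)] One has $\la_1(\Om)\|w_\Om\|_\infty\le C$ \cite{BC}. If $\Om$ is simply connected with inradius $\rho$, then $\la_1(\Om)\ge1/(4\rho^2)$ \cite{Makai}.
\item[(F2)] Suppose that all components of $\C\setminus\Om$ have diameter at least $d$. Let $u$ be continuous in a disk $D$, with $u=0$ on $D\setminus\Om$ and $|u|+|\Delta u|\le C$ in $D\cap\Om$. Then $u$ has a modulus of continuity on each compact subset of $D$ that does not otherwise depend on $u$ or $\Om$. This follows from Beurling's projection theorem \cite{GM}.
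\item[(F3)] For smooth $\Om\in\A_1$ with perimeter $P$ one has $|\Om|^3\le3P^2T(\Om)$ \cite{Polya}; see also \cite{BBPr}. By H\"older's inequality this extends to finite disjoint unions of such sets.
\item[(F4)] If $|\Om_n|=\pi$ and $T(\Om_n)\to T(B)$, then $|\Om_n\triangle B|\to0$ after translations \cite{BDV}.
\item[(F5)] Consider a smooth deformation $B^t$ of $B$ with initial normal velocity $\re\sum_{m\ge2}c_me^{im\theta}$. Then
$$
\delta_Y(B^t)=2t^2\sum(m-1)|c_m|^2+O(t^3),\qquad\delta_X(B^t)=t^2\sum d_m|c_m|^2+O(t^3),
$$
where $0<d_m\le(m-1)d_2$ and $d_2=j^2/2-1$. See \cite[Proposition 2.7 and proof of Lemma 3.5]{LZ}.
\end{itemize}

If $\Om\subset S$, then $w_\Om$ is the orthogonal projection of $w_S$ on $H^1_0(\Om)$. Hence, whenever $0\le\zeta\le1$ and $\zeta w_S\in H^1_0(\Om)$,
\begin{equation}\label{cutoff}
T(S)-T(\Om)=\int(w_S-w_\Om)=\int|\nabla(w_S-w_\Om)|^2\le\int(1-\zeta)^2w_S+\int w_S^2|\nabla\zeta|^2 .
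\end{equation}
Indeed, the right-hand side is $\int|\nabla((1-\zeta)w_S)|^2$. Equality holds for $\zeta=w_\Om/w_S$.

\subsection{The curve of annuli}

\begin{lemma}\label{annuli}
The functions $X(A_r)$ and $Y(A_r)$ have positive derivatives. They tend to $x_0$ and $y_0$ as $r\to0$, and to $+\infty$ as $r\to1$. The ratio $b(r):=\frac{d}{dr}\log Y(A_r)\big/\frac{d}{dr}\log X(A_r)$ satisfies
$$
\lim_{r\to0}b(r)=b_0:=\tfrac12j^2J_1(j)^2\approx0.779,\qquad\lim_{r\to1}b(r)=1 .
$$
Both formulas in statement 3 of Theorem \ref{main} hold with $L_\circ$ in place of $L_1$.
\end{lemma}

\begin{proof}
Take an annulus of area one whose hole has area $a$. A radial function $\psi$ of $s=\pi|z|^2-a\in(0,1)$ has Dirichlet integral $4\pi\int_0^1(s+a)\psi'^2$. The numbers $X$ and $Y$ are the minima of this integral on $H^1_0(0,1)$ under the constraints $\int\psi^2=1$ and $\int\psi=1$. So both diverge with $a$, and their logarithmic derivatives in $a$ lie in $[1/(a+1),1/a]$. This gives the monotonicity and the limit as $r\to1$.

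Let $r\to0$ and $\e=1/|\log r|$. By the explicit radial solutions, $\la_1(A_r)\to j^2$, $T(A_r)\to\pi/8$, and on $|z|=r$
$$
r|\nabla w_{A_r}|\sim\e\,w_B(0)=\e/4,\qquad r|\nabla\varphi_{A_r}|\sim\e\,\varphi_B(0)=\e/(\sqrt\pi J_1(j)).
$$
Hadamard's formulas \cite{HP} then give
\begin{equation}\label{b0}
b(r)\to\frac{w_B(0)^2\la_1(B)}{\varphi_B(0)^2T(B)}=b_0 .
\end{equation}
The slope of $L_\circ$ at $x_0$ is therefore $b_0y_0/x_0=4J_1(j)^2$.

Finally, the annulus with radii $R\pm\frac12$ has area $2\pi R$. The substitution $\psi\mapsto\sqrt{|z|}\,\psi$ shows that $\la_1=\pi^2-\frac1{4R^2}+O(R^{-3})$. The explicit torsion function gives $T=\frac{2\pi R}{12}\big(1+\frac1{60R^2}+O(R^{-4})\big)$. The expansion of $L_\circ$ follows.
\end{proof}

The next observation lets us compare a set with the annulus of the same conformal modulus. Suppose that $X(\Om)=X(A_s)$ and $Y(\Om)\le Y(A_s)$. By Cauchy's mean value theorem, for every $r\in(0,1)$,
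\begin{equation}\label{chord}
F_b(\Om)\le F_b(A_s)=F_b(A_r)\quad\text{with $b=b(\rho)$ for some $\rho$ between $r$ and $s$.}
\end{equation}

\subsection{Level sets of the torsion function}

Let $\Om\in\A_1$ and $w=w_\Om$. Set
$$
\Om^t:=\{w>t\},\qquad\mu(t):=|\Om^t|,\qquad\Theta(t):=\int_t^\infty\mu=T(\Om^t).
$$
The critical set of $w$ in $\Om$ has measure zero. So $\mu$ is absolutely continuous and, for a.e.\ $t\in(0,\max w)$,
\begin{equation}\label{coarea}
\mu(t)=\int_{\{w=t\}}|\nabla w|,\qquad\Theta''(t)=-\mu'(t)=\int_{\{w=t\}}\frac1{|\nabla w|}\ge4\pi .
\end{equation}
The last bound follows from the Cauchy-Schwarz and isoperimetric inequalities. If $t>0$ is a regular value, the minimum principle shows that a hole of a component of $\Om^t$ cannot lie in $\Om$, so it contains the hole of $\Om$. Thus every component of $\Om^t$ is in $\A_1$, and (F3) applies to $\Om^t$.

For $N=1,2$, the first eigenfunction of the unit ball of $\mathbb R^N$ is a function $\phi_N$ of its torsion function. With $\Lambda_N$ the eigenvalue, we have
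$$
\phi_1(t)=\cos\big(\tfrac\pi2\sqrt{1-2t}\big),\quad\Lambda_1=\tfrac{\pi^2}4,\qquad\phi_2(t)=J_0\big(j\sqrt{1-4t}\big),\quad\Lambda_2=j^2 .
$$
For this ball, $\Theta/T$ equals $\Theta_N(t):=(1-2Nt)_+^{(N+2)/2}$.

\begin{lemma}\label{profile}
Let $N\in\{1,2\}$ and $\Om\in\A_1$, and suppose that $\Theta\ge T(\Om)\Theta_N$. Then, with a universal $c>0$,
$$
(\Lambda_N-\la_1(\Om))\int\phi_N(w)^2\ge c\int_0^\infty(\Theta-T(\Om)\Theta_N)\,dt .
$$
\end{lemma}

\begin{proof}
Write $\phi=\phi_N$ and $\Lambda=\Lambda_N$. The function $\phi'$ is entire of order $1/2$, has only negative zeros, and $\phi'(0)>0$. By its product expansion, $\phi'$ and $\phi''$ are positive on $[0,\infty)$, and there $\phi''/\phi'\le\phi''(0)/\phi'(0)=N^2<\Lambda$. Hence $\Psi:=\phi'^2-2\Lambda\phi\phi'$ satisfies
$$
-\Psi'=2\phi'(\Lambda\phi'-\phi'')+2\Lambda\phi\phi''\ge c>0 .
$$
By \eqref{coarea},
$$
\int|\nabla\phi(w)|^2-\Lambda\int\phi(w)^2=\int_0^\infty\Psi\mu=\Psi(0)T(\Om)+\int_0^\infty\Psi'\Theta .
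$$
The same computation in the unit ball of $\mathbb R^N$ gives $\Psi(0)+\int\Psi'\Theta_N=0$. So the right-hand side equals $\int\Psi'(\Theta-T(\Om)\Theta_N)$. We conclude by using $\phi(w)$ as a test function for $\la_1(\Om)$.
\end{proof}

Suppose that $\overline Y:=\sup_{0\le t<\max w}Y(\Om^t)$ is finite, and rescale $\Om$ so that $T(\Om)=\overline Y/64$. Then $(\sqrt{\Theta/T(\Om)})'\ge-4$, and the lemma with $N=2$ gives $\la_1(\Om)\le j^2$. In scale invariant form,
\begin{equation}\label{supY}
2\delta_X(\Om)\le\delta_Y(\Om)+\sup_{0\le t<\max w}\delta_Y(\Om^t).
\end{equation}

\subsection{Conformal weights}

For a weight $\omega\ge0$ on a domain $D$ of the plane or of a cylinder, put
$$
V(\omega):=\int_D\omega,\qquad T(\omega):=\sup_{\psi\in H^1_0(D)}\int(2\omega\psi-|\nabla\psi|^2),\qquad\la(\omega):=\inf_{\psi\in H^1_0(D)\setminus\{0\}}\frac{\int|\nabla\psi|^2}{\int\omega\psi^2},
$$
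and $F_b(\omega):=(2-b)\log V(\omega)-\log T(\omega)-b\log\la(\omega)$. If $f:D\to\Om$ is conformal and $\omega=|f'|^2$, these numbers are $|\Om|$, $T(\Om)$, $\la_1(\Om)$ and $F_b(\Om)$. We norm $H^1_0$ by $\|\nabla\psi\|_2$ and $H^{-1}$ by duality, so that $T(\omega)=\|\omega\|_{H^{-1}}^2$.

\section{The diagram near the vertex}\label{sec-vertex}

\subsection{Local optimality of a small centered hole}

Set $A_0:=B$ and $\e:=1/|\log r|$. On $A_r$ we consider the holomorphic maps
\begin{equation}\label{param}
f(z)=\frac z{1-az}+p(z)+q(z),\qquad p=\sum_{m\ge3}p_mz^m,\quad q=\sum_{m\le-1}q_mz^m,
\end{equation}
with $q=0$ if $r=0$. They need not be injective. We use the norms $\|p\|:=\|p'\|_{L^2(B)}$ and $\|q\|:=\|q'\|_{L^2(A_r)}$. Let $\Phi_r(a,p,q)$ be the value of $F_b$ for the weight $|f'|^2$ on $A_r$.

\begin{lemma}\label{smooth}
There is $\delta>0$ such that, for $0\le r<\delta$ and $0\le b\le2$, the function $\Phi_r$ is smooth on $\{|a|+\|p\|+\|q\|<\delta\}$. Its derivatives of each order are bounded independently of $r$ and $b$. Moreover,
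\begin{equation}\label{disk}
\Phi_0(a,0)=F_b(B),\qquad D_p\Phi_0(a,0)=0,
\end{equation}
and $D_p^2\Phi_0(0,0)$ is coercive, locally uniformly for $0\le b<b_*:=4/(j^2-2)\approx1.057$.
\end{lemma}

\begin{proof}
If $f$ is holomorphic in $B$, then $|f'(z)|\le\|f'\|_2/(1-|z|)$. Hardy's inequality gives
$$
\int|f'|^2\psi^2\le C\|f'\|_2^2\int|\nabla\psi|^2\qquad\text{for }\psi\in H^1_0(A_r)\subset H^1_0(B).
$$
The inversion $z\mapsto r/z$ gives the same bound for $q$. Consider $V(|f'|^2)$, the functional $|f'|^2\in H^{-1}(A_r)$, and the self-adjoint operator $M_f$ on $H^1_0(A_r)$ with form $\int|f'|^2\psi^2$. All three are quadratic functions of $f$, bounded uniformly in $r$. The number $1/\la(|f'|^2)$ is the top of the spectrum of $M_f$. For $f(z)=z$ and small $r$ it is a simple eigenvalue with a uniform gap, because $\la_1(A_r)\to\la_1(B)<\la_2(B)\le\la_2(A_r)$. Perturbation theory \cite{Kato} gives the smoothness and the uniform bounds.

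The map $z/(1-az)$ sends $B$ onto a disk, and it stays injective when we add a small multiple of a polynomial. Disks minimize $X$ and $Y$, so \eqref{disk} follows by density. Similarly, (F5) gives
$$
\tfrac12D_p^2\Phi_0(0,0)[p,p]=\sum_{m\ge2}\big(2(m-1)-bd_m\big)|p_{m+1}|^2\ge(2-bd_2)\sum_{m\ge2}(m-1)|p_{m+1}|^2 .
$$
The last sum is comparable to $\|p\|^2$, and $b_*=2/d_2$.
\end{proof}

The parameter $a$ moves the hole. By \eqref{disk} it is a degenerate direction for $r=0$, so we need the next order in $\e$.

\begin{lemma}\label{expansion}
As $r\to0$, uniformly for $b\in[0,2]$ and small $(a,p)$,
\begin{align}
\Phi_r(a,p,0)&=\Phi_0(a,p)+O(\e),\label{exp1}\\
\Phi_r(a,0,0)&=F_b(B)+\e\Big[(1-|a|^2)^2-\frac b{b_0}J_0(j|a|)^2\Big]+O(\e^2).\label{exp2}
\end{align}
\end{lemma}

\begin{proof}
Let $w,\varphi,T,\la$ be associated with the weight $\omega=|f'|^2$ on $B$, with $\int\omega\varphi^2=1$. The functions $\omega,w,\varphi$ are uniformly bounded in $C^1(B_{1/2})$. For $u\in\{w,\varphi\}$, let $u-e_u$ be the projection of $u$ on $H^1_0(A_r)$. Then $e_u$ is the extension of $u|_{B_r}$ with least energy. So it differs from $u(0)\min\{1,\e\log\frac1{|z|}\}$ by $O(r)$ in $H^1_0(B)$, and
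$$
\int|\nabla e_u|^2=2\pi\e\,u(0)^2+O(r),\qquad\int\omega e_u^2=O(\e^2).
$$
When we pass from $B$ to $A_r$, the area decreases by $O(r^2)$ and the torsional rigidity by $\int|\nabla e_w|^2$. The function $\psi=\varphi-e_\varphi$ solves $-\Delta\psi=\la\omega(\psi+e_\varphi)$ in $A_r$, and
$$
\int|\nabla\psi|^2-\la\int\omega\psi^2=\int|\nabla e_\varphi|^2-\la\int\omega e_\varphi^2 .
$$
Thus its Rayleigh quotient is $\la+2\pi\e\varphi(0)^2+O(\e^2)$, and its residual is $O(\e)$ in $L^2(\omega)$. By Temple's inequality and the uniform gap, the first eigenvalue on $A_r$ has the same expansion. Therefore
$$
\Phi_r(a,p,0)=\Phi_0(a,p)+2\pi\e\big(w(0)^2/T-b\,\varphi(0)^2/\la\big)+O(\e^2).
$$
For $p=0$, the distance of $f(0)$ from the center of the disk $f(B)$ is $|a|$ times the radius. This gives \eqref{exp2}.
\end{proof}

\begin{proposition}\label{local}
There are $c,\delta>0$ such that
$$
\Phi_r(a,p,q)\ge F_b(A_r)+c\big(\e|a|^2+\|p\|^2+\|q\|^2\big)
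$$
whenever $0<r<\delta$, $\frac35\le b\le1$ and $|a|+\|p\|+\|q\|<\delta$.
\end{proposition}

\begin{proof}
We use the following form of the Landau-Kolmogorov inequality, obtained by restriction to lines. If a function on a ball is $O(\eta)$ and its derivatives of every order are uniformly bounded, then its first and second derivatives on a smaller ball are $O(\eta^{3/4})$.

\emph{Step 1: the variable $a$.} The remainder in \eqref{exp2} depends only on $|a|$, and its second derivatives are $O(\e^{3/2})$. The coefficient of $|a|^2$ in the bracket is $b/J_1(j)^2-2>0.2$. Hence
$$
\Phi_r(a,0,0)\ge F_b(A_r)+c\e|a|^2 .
$$

\emph{Step 2: the first derivatives in $(p,q)$.} We have $|q'(z)|\le Cr\|q\|/|z|^2$ for $|z|\ge2r$. Let $f$ correspond to $(a,p,0)$. Splitting $A_r$ at $|z|=2r$ and $|z|=1/2$, we find
$$
\|f'q'\|_{L^{3/2}(A_r)}\le Cr^{1/3}\|q\| .
$$
Since $H^1_0(B)\subset L^6$, this gives $D_q\Phi_r(a,p,0)=O(r^{1/3})$. So $D_aD_q\Phi_r$ and $D_pD_q\Phi_r$ are $O(r^{1/4})$ at $q=0$. By \eqref{exp1} and \eqref{disk}, $D_aD_p\Phi_r(a,0,0)=O(\e^{3/4})$. Finally, $D\Phi_r(0,0,0)=0$, because the first variation of the weight has mean zero on centered circles, while $w_{A_r}$ and $\varphi_{A_r}$ are radial. Consequently
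$$
\|D_{(p,q)}\Phi_r(a,0,0)\|\le C\e^{3/4}|a| .
$$

\emph{Step 3: the Hessian in $(p,q)$.} The weight of $(0,0,tq)$ is $1+2t\re q'+t^2|q'|^2$. By the $L^{3/2}$ bound,
$$
\tfrac12D_q^2\Phi_r(0,0,0)[q,q]=\int_{A_r}\Big(\frac{2-b}{|A_r|}-\frac{2w_{A_r}}{T(A_r)}+b\varphi_{A_r}^2\Big)|q'|^2+O(r^{2/3})\|q\|^2 .
$$
Since $w_{A_r}\le\frac\e4\log\frac{|z|}r$, this is at least $(1/\pi-C\e)\|q\|^2$. The block $D_p^2\Phi_r(0,0,0)$ is uniformly coercive by \eqref{exp1} and Lemma \ref{smooth}. The mixed block is small by Step 2. By the bound on third derivatives, $D^2_{(p,q)}\Phi_r$ is uniformly coercive on a neighborhood of the origin that does not depend on $r$.

With $s=\|p\|+\|q\|$, Taylor's formula now gives
$$
\Phi_r(a,p,q)-F_b(A_r)\ge c\e|a|^2-C\e^{3/4}|a|s+cs^2 .
$$
For small $\e$ the middle term is absorbed by the other two.
\end{proof}

\subsection{Global optimality}

For $\Om_n\in\A_1$ we write $\Om_n\to B$ if $|\Om_n\triangle B|\to0$ and $T(\Om_n)\to T(B)$. In this case any weak limit of the bounded functions $w_{\Om_n}$ lies in $H^1_0(B)$ and attains $T(B)$. So $w_{\Om_n}\to w_B$ strongly in $H^1(\C)$. This has the following consequence:
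\begin{equation}\label{continua}
\begin{gathered}
\text{if connected sets $K_n\subset\C\setminus\Om_n$ meet a fixed compact subset of $B$,}\\
\text{then $\operatorname{diam}K_n\to0$.}
\end{gathered}
\end{equation}
Otherwise, for some small $d>0$ and suitable $z_n\in K_n$, we would have $\sup|w_{\Om_n}-w_B|\ge c$ on every circle about $z_n$ with radius in $(d/2,d)$. This contradicts the convergence in $H^1$.

If the $\Om_n$ are simply connected, \eqref{continua} shows that they eventually contain each compact subset of $B$. Let $f_n:B\to\Om_n$ be the Riemann maps with $f_n(0)=0$ and $f_n'(0)>0$. The Schwarz lemma gives $\liminf f_n'(0)\ge1$, and hence
\begin{equation}\label{riemann}
\int_B|f_n'-1|^2=|\Om_n|-2\pi f_n'(0)+\pi\to0 .
\end{equation}

\begin{lemma}\label{noobstacle}
Suppose that $\Om_n\to B$, and that each compact subset of $B$ lies in $\Om_n$ for large $n$. Then $\delta_X(\Om_n)\le(1+o(1))\delta_Y(\Om_n)$.
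\end{lemma}

\begin{proof}
Fix $t_0\in(0,1/4)$ and write $w_n=w_{\Om_n}$, $M_n=\max w_n$. By \eqref{coarea}, $\mu^2-8\pi\Theta$ is nonincreasing. So for $t\le t_0$,
\begin{equation}\label{low}
Y(\Om_n^t)-y_0\le\frac{T(\Om_n)}{T(\Om_n^{t_0})}\,(Y(\Om_n)-y_0)=\frac{1+o(1)}{(1-4t_0)^2}\,(Y(\Om_n)-y_0).
\end{equation}

Now let $t\ge t_0$. Since $\Delta w_n\ge-1$ in $\C$, the mean value inequality gives $w_n\le w_B+o(1)$ uniformly. So $\Om_n^{t_0}$ stays in a compact subset of $B$. After a translation by $o(1)$, the maximum of $w_n$ is at the origin and
$$
w_n=M_n-\tfrac14|z|^2+\tfrac12\re h,\qquad h=\sum_{m\ge2}h_mz^m,
$$
where $h\to0$ locally uniformly in $B$. Put $\rho=2\sqrt{M_n-t}$, $H(z)=\rho^{-2}h(\rho z)$ and $c_m=|h_m|\rho^{m-2}$. As $\rho$ stays below $1$ by a fixed amount, there are $R=R(t_0)>1$ and $\eta_n\to0$ such that $c_m\le\eta_nR^{-6m}$. Moreover
$$
\rho^{-1}\Om_n^t=\{z\in B_R:|z|^2<1+2\re H(z)\}.
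$$
By the implicit function theorem, $\delta_Y$ of this set is a smooth function of $H$ near $0$ in the space of bounded holomorphic functions on $B_R$. Set $\Sigma=\sum(m-1)c_m^2$. Then (F5) gives
$$
\delta_Y(\Om_n^t)=2\Sigma+O\big(\|H\|^3_{L^\infty(B_R)}\big).
$$
Since $c_m=c_m^{2/3}c_m^{1/3}\le(\Sigma\eta_n)^{1/3}R^{-2m}$, the error is $O(\eta_n\Sigma)$. The sum $\Sigma$ is nondecreasing in $\rho$. Therefore $\delta_Y(\Om_n^t)\le(1+o(1))\delta_Y(\Om_n^{t_0})$, uniformly for $t\ge t_0$.

We combine this with \eqref{low} and \eqref{supY}, and let $t_0\to0$.
\end{proof}

\begin{proposition}\label{small}
Statement 1 of Theorem \ref{main} holds on an interval $(x_0,x_1)$.
\end{proposition}

\begin{proof}
If not, there are $\Om_n\in\A_1$, none a concentric annulus, with $x_0<X(\Om_n)\to x_0$ and $Y(\Om_n)\le L_\circ(X(\Om_n))$. By Lemma \ref{annuli},
\begin{equation}\label{good}
\delta_Y(\Om_n)\le(b_0+o(1))\,\delta_X(\Om_n).
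\end{equation}
By (F4) we may assume that $\Om_n\to B$. We pass to subsequences freely. Since $b_0<1$, Lemma \ref{noobstacle} shows that the sets $\C\setminus\Om_n$ meet a fixed compact subset of $B$. By \eqref{continua}, $\Om_n$ has a hole $K_n$, which shrinks to a point $z_0\in B$. The sets $S_n:=\Om_n\cup K_n$ are simply connected and $S_n\to B$. Hence $\la_1(S_n)\to j^2$, and by (F2) the functions $\tilde w_n:=w_{S_n}$ and $\tilde\varphi_n:=\varphi_{S_n}$ converge uniformly to $w_B$ and $\varphi_B$.

\emph{Step 1: $z_0=0$.} Suppose that $|z_0|>2\rho>0$. By the product formula for $J_0$, the quotient $\varphi_B/w_B$ is strictly decreasing in $|z|$. Let $\theta$ be its value at $|z|=\rho$. By \eqref{b0},
$$
b_1:=\la_1(B)/(\theta^2T(B))>b_0 .
$$
Choose $\rho'\in(\rho,1)$ with $j^2\varphi_B(\rho')<\theta$. For $\theta'>\theta$ and large $n$, the function $\theta'\tilde w_n-\tilde\varphi_n$ is positive on $\{\rho\le|z|\le\rho'\}$ and superharmonic in $S_n\setminus\overline{B_{\rho'}}$. So
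$$
\tilde\varphi_n\le(\theta+o(1))\tilde w_n\quad\text{outside }B_\rho,\qquad\tilde\varphi_n\le C\tilde w_n\quad\text{everywhere.}
$$

Let $\tau_n:=T(S_n)-T(\Om_n)\to0$ and $\zeta:=w_{\Om_n}/\tilde w_n$. The equality case of \eqref{cutoff} gives $\int\tilde w_n^2|\nabla\zeta|^2\le\tau_n$. In $B_{2\rho}$ the function $\tilde w_n-w_{\Om_n}$ is harmonic and nonnegative, with integral at most $\tau_n$. So $|\nabla\zeta|\le C\tau_n$ in $B_\rho$. Testing with $\zeta\tilde\varphi_n\in H^1_0(\Om_n)$, we obtain
$$
\la_1(\Om_n)-\la_1(S_n)\le\frac{\int\tilde\varphi_n^2|\nabla\zeta|^2}{\int\tilde\varphi_n^2\zeta^2}\le(\theta^2+o(1))\tau_n .
$$
Since $\tilde w_n\ge c$ on $K_n$, Sobolev's inequality gives $|K_n|\le C\int(\tilde w_n-w_{\Om_n})^4\le C\tau_n^2$. Thus
$$
\delta_Y(\Om_n)=\delta_Y(S_n)+\frac{(1+o(1))\tau_n}{T(B)},\qquad\delta_X(\Om_n)\le\delta_X(S_n)+\frac{(1+o(1))\tau_n}{b_1T(B)} .
$$
Lemma \ref{noobstacle} applies to $S_n$. It yields $\delta_Y(\Om_n)\ge(\min\{1,b_1\}-o(1))\delta_X(\Om_n)$, which contradicts \eqref{good}.

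\emph{Step 2: conclusion.} Let $f_n:A_{r_n}\to\Om_n$ be conformal, with the outer boundaries corresponding. The moduli of $\Om_n$ diverge, so $r_n\to0$. The function $-\log|f_n^{-1}|$ is the Green potential in $S_n$ of a positive measure of mass $2\pi$ on $K_n$. By \eqref{riemann}, the Green functions of $S_n$ converge to that of $B$. So $|f_n^{-1}(z)|\to|z|$, and after a rotation $f_n(z)\to z$, locally uniformly in $B\setminus\{0\}$. In particular, the Laurent coefficient $\alpha_n$ of $z$ in $f_n$ tends to $1$, and
$$
\int_{A_{r_n}}|f_n'-\alpha_n|^2=|\Om_n|-|\alpha_n|^2|A_{r_n}|\to0 .
$$
Up to a similarity, $f_n$ therefore has the form \eqref{param} with $|a_n|+\|p_n\|+\|q_n\|\to0$. By \eqref{chord} and Lemma \ref{annuli}, $F_b(\Om_n)\le F_b(A_{r_n})$ for some $b\in[\frac35,1]$. Proposition \ref{local} forces $(a_n,p_n,q_n)=0$. So $\Om_n$ is a concentric annulus, a contradiction.
\end{proof}

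\subsection{No holes}\label{sec-zero}

\begin{proof}[Proof of statement 1 of Theorem \ref{other}]
Let $\Om_n\in\A_0$ with $X(\Om_n)\to x_0$. By \eqref{classical} and (F4) we may assume that $\Om_n\to B$. By \eqref{riemann}, $\Om_n$ is similar to the image of $B$ under a map \eqref{param} with $(a_n,p_n)\to0$. For fixed $b\in(0,b_*)$ and large $n$, Lemma \ref{smooth} and Taylor's formula in $p$ give $F_b(\Om_n)\ge F_b(B)$, that is, $\delta_Y(\Om_n)\ge b\,\delta_X(\Om_n)$. On the other hand, (F5) shows that $\delta_Y/\delta_X\to b_*$ along ellipses tending to the disk. So the slope is $b_*y_0/x_0=32/[j^2(j^2-2)]$.
\end{proof}

\section{The diagram at infinity}\label{sec-infty}

\subsection{Good competitors are closed strips}

Let $\mathcal C_\ell:=(\mathbb R/\ell\mathbb Z)\times(-1,1)$, with complex coordinate $\xi+i\sigma$. We write
$$
\Lambda:=\pi^2/4,\qquad w_*:=(1-\sigma^2)/2,\qquad\varphi_*:=\cos(\pi\sigma/2).
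$$

\begin{proposition}\label{strip}
Let $\Om_n\in\A_1$ satisfy $X(\Om_n)\to\infty$ and $Y(\Om_n)\le\frac{12}{\pi^2}X(\Om_n)+o(1)$. Rescale so that $T(\Om_n)=|\Om_n|/3$. Then, along a subsequence, there are $\ell_n\to\infty$ and conformal maps $f_n:\mathcal C_{\ell_n}\to\Om_n$, with $\sigma=1$ corresponding to the outer boundary, such that
\begin{itemize}
\item[(i)] $|f_n'|\to1$ uniformly on $\{|\sigma|\le1-\tau\}$, for every $\tau>0$;
\item[(ii)] $w_{\Om_n}\circ f_n\le w_*+o(1)$ uniformly on $\mathcal C_{\ell_n}$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $w_n=w_{\Om_n}$ and $T_n=T(\Om_n)$. We have $3|\Om_n|=Y(\Om_n)\to\infty$, and the assumption reads $|\Om_n|(\Lambda-\la_1(\Om_n))\le o(1)$. By (F1), $w_n\le C$. Since
\begin{equation}\label{dist}
w_n(z)\ge\tfrac14\operatorname{dist}(z,\C\setminus\Om_n)^2,
\end{equation}
the inradii of $\Om_n$ are bounded.

\emph{Step 1: an integral estimate.} Put $\nu:=\sqrt{3\Theta/\mu}$ and $Z:=(\Theta/T_n)^{2/3}$, and let $P(t)$ be the perimeter of $\Om_n^t$. By (F3), $\mu\le\nu P$. So by \eqref{coarea},
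\begin{equation}\label{slack}
\int_{\{w_n=t\}}\frac{(|\nabla w_n|-\nu)^2}{|\nabla w_n|}=\mu-2\nu P+\nu^2\Theta''\le\nu^2\Theta''-\mu=\tfrac32\nu^2\sqrt Z\;T_nZ'' .
\end{equation}
In particular $Z$ is convex. Since $Z(0)=1$ and $Z'(0)=-2$, we get $\max w_n\ge1/2$ and $\Theta\ge T_n\Theta_1$. Lemma \ref{profile} gives $\int(\Theta-T_n\Theta_1)\to0$.

Hence the convex functions $T_n(Z-1+2t)$ tend to zero in $L^1_{\rm loc}([0,\frac12))$. They vanish at $0$ together with their derivatives, so they and their derivatives tend to zero locally uniformly. It follows that $\nu^2=-2Z/Z'\to1-2t$ locally uniformly on $[0,\frac12)$. Integrating \eqref{slack}, we find
\begin{equation}\label{eik}
\int_{\{0<w_n<t\}}\big(|\nabla w_n|-\nu(w_n)\big)^2\to0\qquad\text{for every }t<\tfrac12 .
\end{equation}
The integral itself tends to zero, although the areas diverge. This will give information at every point.

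\emph{Step 2: local limits.} Along a subsequence, either the $\Om_n$ have holes with diameter bounded below, or the holes are absent or have diameter $d_n\to0$. In the first case let $S_n=\Om_n$. In the second let $S_n$ be $\Om_n$ with its hole filled. The inradii of $S_n$ are bounded, and $\tilde w_n:=w_{S_n}\le C$ by (F1). We apply \eqref{cutoff} with a logarithmic cutoff between the radii $d_n$ and $\sqrt{d_n}$. It shows that $\tilde w_n-w_n\to0$ in $H^1(\C)$.

Take any points $z_n$ with $\liminf\tilde w_n(z_n)>0$. By (F2), a subsequence of $\tilde w_n(z_n+\cdot)$ converges locally uniformly to a bounded function $W$. Let $U$ be the component of $\{W>0\}$ containing $0$. In $U$ the convergence is smooth and $-\Delta W=1$. So $U\ne\C$, and $U\cap\{W<\frac12\}$ is not empty. On this set \eqref{eik} gives $|\nabla W|^2=1-2W$. There $\sqrt{1-2W}$ is harmonic with unit gradient, hence locally affine. By analyticity, and because $W=0$ on $\partial U$,
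\begin{equation}\label{limit}
U=\{|\sigma|<1\},\qquad W=(1-\sigma^2)/2\ \text{ in }U,
\end{equation}
for an affine function $\sigma$ with $|\nabla\sigma|=1$. As the $z_n$ are arbitrary, the conclusions we draw from \eqref{limit} hold uniformly.

\emph{Step 3: topology.} Let $t_*=99/200$, the value of $W$ at $\sigma=\pm1/10$. By \eqref{limit}, for large $n$ the value $t_*$ is regular, and $\{\tilde w_n=t_*\}$ consists of Jordan curves whose curvature tends to zero uniformly. A Jordan curve with curvature at most $1/R$ in absolute value encloses a disk of radius $R$ \cite{PI}. Since the inradii are bounded, each of these curves surrounds a hole of $S_n$, whose diameter diverges. In particular $S_n=\Om_n$ is doubly connected.

The curves are nested, and $w_n-t_*$ changes sign across each of them. It is positive between consecutive curves by the minimum principle. It is negative inside the innermost curve and outside the outermost one. So there are exactly two curves, $\Gamma_n^-$ inside and $\Gamma_n^+$ outside, and $\Om_n^{t_*}$ is the ring between them.

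By \eqref{limit}, the functions $\operatorname{dist}(\cdot,\Gamma_n^\pm)$ take no value in $[\frac14,\frac12]$ on this ring. By connectedness both are smaller than $\frac14$ there. Thus in every limit \eqref{limit} we can choose the sign of $\sigma$ so that the lines $\sigma=\pm1/10$ are limits of arcs of $\Gamma_n^\pm$, respectively.

\emph{Step 4: the conformal coordinate.} Let $\sigma_n$ be harmonic in $\Om_n$, equal to $-1$ on the hole and to $1$ on the rest of the complement. Consider a limit \eqref{limit} and a point $z$ with $\sigma(z)=1$. For large $n$, a fixed small disk about $z_n+z$ avoids $\Gamma_n^+$ and meets its exterior, so it avoids the hole. By (F2), the functions $1-\sigma_n$ are equicontinuous in this disk. By \eqref{dist}, they vanish at points at distance $o(1)$ from its center. The same argument applies to $1+\sigma_n$ where $\sigma=-1$.

So any limit of $\sigma_n(z_n+\cdot)$ is a bounded harmonic function in $U$ with boundary values $\pm1$, and it equals $\sigma$. Hence, for every $t>0$,
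\begin{equation}\label{unif}
w_n-\tfrac12(1-\sigma_n^2)\to0\quad\text{and}\quad|\nabla\sigma_n|\to1\qquad\text{uniformly on }\{w_n\ge t\}.
\end{equation}
Given $\tau\in(0,1)$, choose $t>0$ with $\sqrt{1-2t}>1-\tau$. By \eqref{unif}, the connected set $\{|\sigma_n|\le1-\tau\}$ contains the maximum points of $w_n$ and avoids $\{w_n=t\}$. So it lies in $\{w_n>t\}$.

The function $\sigma_n$ and its conjugate define $f_n^{-1}$, and \eqref{unif} gives (i) and (ii). The curve $\{\sigma_n=0\}$ has length $(1+o(1))\ell_n$ and surrounds the hole, so $\ell_n\to\infty$.
\end{proof}

\subsection{Optimality of thin annuli}

For $g\in L^2(\mathcal C_\ell)$ and $\chi\in H^1_0(\mathcal C_\ell)$ define
\begin{align*}
\mathcal R(g,\chi)&:=\int\big(4g\varphi_*\chi+\chi^2-\Lambda^{-1}|\nabla\chi|^2\big),\\
\mathcal Q(g,\chi)&:=\int(1-6w_*+2\varphi_*^2)g^2-6\|g\|_{H^{-1}}^2+\mathcal R(g,\chi).
\end{align*}
The following coercivity estimate is proved in the Appendix.

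\begin{lemma}\label{coercive}
There are $c,C,\tau_0>0$, independent of $\ell$, with the following property. Let $0\le\tau\le\tau_0$. Let $g\in L^2(\mathcal C_\ell)$ be harmonic for $|\sigma|<1-\tau$ and zero elsewhere, with mean zero on every circle $\{\sigma=\mathrm{const}\}$. Then there is $\chi\in H^1_0(\mathcal C_\ell)$ such that $\|\nabla\chi\|_2\le C\|g\|_2$ and $\mathcal Q(g,\chi)\ge c\|g\|_2^2$.
\end{lemma}

\begin{proposition}\label{large}
Statement 1 of Theorem \ref{main} holds on a half-line $(x_2,+\infty)$.
\end{proposition}

\begin{proof}
If not, there are $\Om_n\in\A_1$, none a concentric annulus, with $X(\Om_n)\to\infty$ and $Y(\Om_n)\le L_\circ(X(\Om_n))$. By Lemma \ref{annuli} we may apply Proposition \ref{strip}. We drop the index $n$.

Let $\kappa=2\pi/\ell$. The weight $\omega_0=e^{2\kappa\sigma}$ on $\mathcal C_\ell$ represents an annulus similar to $A_r$, with $r=e^{-2\kappa}\to1$. Let $\omega=|f'|^2$. By \eqref{chord} and Lemma \ref{annuli},
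\begin{equation}\label{wrong}
F_b(\omega)\le F_b(\omega_0)\qquad\text{for some }b=b_n\to1 .
\end{equation}

The curves $\xi\mapsto f(\xi+i\sigma)$ are simple and run clockwise, so their tangents turn by $-2\pi$. By the Cauchy-Riemann equations, the mean of $\log|f'|$ in $\xi$ equals $\kappa\sigma$ plus a constant. This constant tends to zero by (i), and we remove it by a dilation. Then
$$
\omega=\omega_0e^{2\eta},\qquad\text{with $\eta$ harmonic and of mean zero on each circle.}
$$
By (i) we can choose $\tau\to0$ so slowly that $\sup_{|\sigma|\le1-\tau}|\eta|\to0$. Let $\mathcal L:=\{|\sigma|\ge1-\tau\}$ be the remaining layer, where $\eta$ need not be small. Set
$$
g:=\eta\,\mathbf 1_{\mathcal C_\ell\setminus\mathcal L},\qquad\Xi:=e^{2\eta}-1-2\eta\ge0,\qquad E:=\int\Xi=(2+o(1))\|g\|_2^2+\int_{\mathcal L}\Xi .
$$
We have $E>0$, since $\Om$ is not a concentric annulus. Integrating first in $\xi$ gives
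\begin{equation}\label{radial}
\int u\,(\omega-\omega_0)=\int u\,\omega_0\,\Xi\qquad\text{for every bounded }u=u(\sigma).
\end{equation}
In particular $E$ is finite, and $V(\omega)-V(\omega_0)=(1+o(1))E$.

\emph{Step 1: the layer is negligible in $H^{-1}$.} We claim that
\begin{equation}\label{Hminus}
\|\omega-\omega_0-2g\|_{H^{-1}}^2=o(E).
\end{equation}
Outside $\mathcal L$ we have $|\omega-\omega_0-2g|\le o(1)|g|$. On $\mathcal L\cap\{\eta\le1\}$ we have $(\omega-\omega_0)^2\le C\Xi$, while $\|\psi\|_{L^2(\mathcal L)}\le\tau\|\nabla\psi\|_2$ for $\psi\in H^1_0$. It remains to treat $v:=(\omega-\omega_0)\mathbf 1_{\mathcal L\cap\{\eta>1\}}$, which satisfies $0\le v\le\omega$ and $v\le C\Xi$. By the maximum principle, $(-\Delta)^{-1}v\le(-\Delta)^{-1}\omega=w_\Om\circ f$. By (ii) this is $o(1)$ on $\mathcal L$. So $\|v\|^2_{H^{-1}}=\int v\,(-\Delta)^{-1}v=o(E)$, which proves \eqref{Hminus}.

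\emph{Step 2: the torsional rigidity.} The function $w_0=(-\Delta)^{-1}\omega_0$ depends only on $\sigma$ and tends uniformly to $w_*$. By \eqref{radial} and \eqref{Hminus},
$$
T(\omega)-T(\omega_0)=2\int w_0(\omega-\omega_0)+\|\omega-\omega_0\|^2_{H^{-1}}=4\int w_*g^2+4\|g\|^2_{H^{-1}}+o(E).
$$
We have $V(\omega_0)\sim2\ell$, $T(\omega_0)\sim2\ell/3$ and $\|g\|_2^2=o(\ell)$. Since $T(\omega)/V(\omega)\to1/3$, it follows that $E=o(\ell)$.

\emph{Step 3: the eigenvalue.} Let $\la_0=\la(\omega_0)\to\Lambda$. Normalize the corresponding eigenfunction $\varphi_0(\sigma)$ so that $\varphi_0\to\varphi_*$ in $C^1$. Take $\chi$ from Lemma \ref{coercive} and put $\psi=\varphi_0+\chi$. Then
$$
\int|\nabla\psi|^2-\la_0\int\omega\psi^2=-\la_0\int(\omega-\omega_0)(\varphi_0^2+2\varphi_0\chi)+\int|\nabla\chi|^2-\la_0\int\omega\chi^2 .
$$
Discarding the layer gives $\int\omega\chi^2\ge\int\chi^2-o(E)$. By \eqref{radial} and \eqref{Hminus}, the right-hand side is therefore at most
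$$
-\Lambda\Big(2\int\varphi_*^2g^2+\mathcal R(g,\chi)\Big)+o(E).
$$
Moreover $\int\omega\chi^2\le\|\nabla\chi\|_2^2/\la(\omega)=o(\ell)$, so $\int\omega\psi^2\sim\ell$. Hence
$$
-\ell\log\frac{\la(\omega)}{\la_0}\ge2\int\varphi_*^2g^2+\mathcal R(g,\chi)-o(E).
$$

We add the contributions of $V$, $T$ and $\la$, using $E=o(\ell)$ and $b\to1$. By Lemma \ref{coercive}, for large $n$,
$$
\ell\,\big(F_b(\omega)-F_b(\omega_0)\big)\ge\frac12\int_{\mathcal L}\Xi+\mathcal Q(g,\chi)-o(E)\ge cE>0 .
$$
This contradicts \eqref{wrong}.
\end{proof}

\subsection{Back to the boundary of $\mathcal D_1$}\label{sec-end}

\begin{proof}[End of the proof of Theorem \ref{main}]
Statement 3 follows from statement 1 and Lemma \ref{annuli}. The inequalities in statement 2 are necessary by statement 1 and \eqref{classical}.

Conversely, let $L_\circ(x)<y<y_0(x/x_0)^2$. By continuity there is $x'\in(x_0,x)$ with $L_\circ(x')/x'^2=y/x^2$. Take the annulus of area one with $X=x'$. Attach to its outer boundary a radial rectangle of area $x/x'-1$ and vanishing width. The resulting sets are in $\A_1$. By Poincar\'e's inequality across the rectangle, their $\la_1$ and $T$ converge to those of the annulus. So their points in the diagram converge to $(x,y)$. The two endpoints follow by taking limits.
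\end{proof}

\subsection{Two holes}\label{sec-two}

\begin{proof}[Proof of statement 2 of Theorem \ref{other}]
We puncture a strip and widen it slightly near the puncture. Fix $0\le\theta\in C_c^\infty(-1,1)$ with $\int\theta=5/4$, and set
$$
W_\e:=\{|\xi|<1,\ |\sigma|<1+\e\theta(\xi)\}\setminus\overline{B_{e^{-1/\e}}},\qquad W_0:=(-1,1)^2 .
$$
Impose Neumann conditions on the vertical sides and Dirichlet conditions elsewhere. The first eigenfunction of $W_0$ is $\varphi_*/\sqrt2$. We use Hadamard's formula for the widening and the proof of Lemma \ref{expansion} for the hole. The first eigenvalue of $W_\e$ is then
$$
\Lambda+\Big(\pi-\frac{5\pi^2}{16}\Big)\e+O(\e^2).
$$
For $\psi=\frac12\big((1+\e\theta)^2-\sigma^2\big)\big(1-\e\log^+\frac1{|z|}\big)$, a direct computation gives
$$
\int_{W_\e}(2\psi-|\nabla\psi|^2)=\frac{|W_\e|}3+\Big(\frac53-\frac\pi2\Big)\e+O(\e^2).
$$
Both coefficients of $\e$ are positive. We fix a small $\e$.

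Join $W_\e$ and $W_0$ into a closed track $\Om_R\in\A_2$ by two half annuli with radii $R\pm1$. Neumann bracketing gives $\la_1(\Om_R)\ge\Lambda-\frac1{4(R-1)^2}$. Extend $\psi$ to the other three pieces by $(1-d^2)/2$, where $d$ is the distance from the midline. Each of them contributes exactly one third of its area. So $T(\Om_R)\ge|\Om_R|/3+c$, with $c>0$ independent of $R$. Consequently
$$
Y(\Om_R)\le3|\Om_R|-9c+o(1)\le\tfrac{12}{\pi^2}X(\Om_R)-9c+o(1)\qquad\text{as }R\to\infty .
$$
The function $X(\Om_R)$ is continuous and diverges, so it takes all large values. The inequality $\frac{12}{\pi^2}x<L_\circ(x)$ for large $x$ is contained in Lemma \ref{annuli}.
\end{proof}

\section{Open problems}\label{sec-open}

\subsection{The intermediate range}

Both parts of the proof start from a limit in which a good competitor must resemble an annulus. No such limit is available for $x\in[x_1,x_2]$. There the convexity of $Z$ and Lemma \ref{profile} only give $L_1(x)\ge\frac{12}{\pi^2}x$, as in the convex case \cite{Deng}. We conjecture that annuli remain optimal.
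\begin{center}
{\bf Open problem 1:} decide whether $L_1=L_\circ$ on all of $(x_0,+\infty)$.
\end{center}

\subsection{More holes}

The construction of \S\ref{sec-two} can be repeated with several punctures, but we have no reason to think that it is optimal.
\begin{center}
{\bf Open problem 2:} for $k\ge2$, find the behavior of $L_k(x)-\frac{12}{\pi^2}x$ as $x\to+\infty$.
\end{center}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{coercive}]
The form $\mathcal Q$ and the norms split over the Fourier modes in $\xi$ and over the two parities in $\sigma$. It therefore suffices to treat one frequency $k>0$ and one parity, with constants independent of $k$. From now on all functions depend only on $\sigma$. The Dirichlet integral becomes $\mathcal E_{k^2}$, where $\mathcal E_s(\psi):=\int_{-1}^1(\psi'^2+s\psi^2)$.

\emph{Step 1: an identity for $\tau=0$.} Here $g=\cosh k\sigma$ or $g=\sinh k\sigma$. In these two cases set, respectively,
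$$
m(s):=\sqrt s\tanh\sqrt s\qquad\text{or}\qquad m(s):=\sqrt s\coth\sqrt s .
$$
For $s>-\Lambda$, let $h$ solve $h''=sh$, with the parity of $g$ and $h(1)=1$. Then $\mathcal E_s(h)=2m(s)$, and $h$ is $\mathcal E_s$-orthogonal to $H^1_0(-1,1)$.

Let $H:=g'/k^2$, so that $H'=g$ and $H''=k^2H$. Put $\beta:=2H(1)H'(1)$. For odd smooth $u$, integration by parts gives
$$
\mathcal E_{k^2}(Hu)=\int H^2u'^2+u(1)^2\beta .
$$
The function $-\sigma H$ solves $-\psi''+k^2\psi=2g$. Subtracting the multiple of $h$ with the same boundary values, we get
$$
4\|g\|^2_{H^{-1}}=\int H^2+\beta-2H(1)^2m(k^2).
$$
The function $H\varphi_*'$ solves $-\psi''+(k^2-\Lambda)\psi=2\Lambda g\varphi_*$. Let $\chi$ be the solution of this equation in $H^1_0$. In the same way,
$$
\mathcal R(g,\chi)=\Lambda^{-1}\mathcal E_{k^2-\Lambda}(\chi)=\Lambda\int H^2\cos\pi\sigma+\beta-2H(1)^2m(k^2-\Lambda).
$$
Finally, $1-6w_*+2\varphi_*^2=3\sigma^2-1+\cos\pi\sigma$ has mean zero, and $4g^2-(H^2)''$ is constant. Two integrations by parts give
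$$
\int(1-6w_*+2\varphi_*^2)g^2=\frac\beta2-3H(1)^2+\int\Big(\frac32-\Lambda\cos\pi\sigma\Big)H^2 .
$$
When we combine the three formulas, $\beta$ and the integrals cancel:
\begin{equation}\label{symbol}
\mathcal Q(g,\chi)=H(1)^2\,e(k^2),\qquad e(s):=3m(s)-3-2m(s-\Lambda).
\end{equation}

\emph{Step 2: $e(s)>0$ for $s>0$.} Consider first the even case. For $s\le\Lambda$, the monotonicity of $\tanh k/k$ gives $3m(s)\ge3m(\Lambda)s/\Lambda\ge4s/\Lambda$. The inequality $\tan t\ge t$ gives $-2m(s-\Lambda)\ge2(\Lambda-s)\ge4(1-s/\Lambda)$. So $e(s)\ge1$. For $s\ge\Lambda$ we use $3\sqrt s-2\sqrt{s-\Lambda}\ge\sqrt{5\Lambda}$ and find
$$
e(s)\ge\sqrt5\,\frac\pi2\tanh\frac\pi2-3>0.2 .
$$

In the odd case we have $m(0)=1$, $m'(0)=\frac13$, $m(-\Lambda)=0$ and $m'(-\Lambda)=\frac12$. So $e(0)=e'(0)=0$. The partial fraction expansion of $\coth$ gives
$$
(s+\pi^2)^2e'(s)=\sum_{n\ge1}2\pi^2n^2\Big(\frac{s+\pi^2}{s+\pi^2n^2}\Big)^2\Big[3-2\Big(1-\frac\Lambda{s+\pi^2n^2}\Big)^{-2}\Big].
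$$
Each square bracket has positive derivative on $[0,\infty)$. For $n=1$ the factor before it is constant. For $n\ge2$ that factor is increasing and the bracket is positive. Hence the sum has positive derivative. It follows that $e''(0)>0$ and that $e>0$ on $(0,\infty)$.

\emph{Step 3: uniformity in $k$.} By \eqref{symbol}, the quotient $\mathcal Q(g,\chi)/\|g\|_2^2$ is continuous and positive for $k>0$. It tends to $1$ as $k\to\infty$. In the odd case it tends to $\frac34e''(0)>0$ as $k\to0$. The equation for $\chi$ gives $\mathcal E_{k^2}(\chi)\le C\|g\|_2^2$, for all $k$ in the odd case and for $k$ bounded away from zero in the even case. For even $g$ and small $k$ we take $\chi=2\varphi_*$ instead; then $\mathcal Q(g,\chi)\to0-4+8=4$ as $k\to0$. This proves the lemma for $\tau=0$.

\emph{Step 4: small $\tau>0$.} Apply the case $\tau=0$ to $g((1-\tau)\,\cdot)$, with frequency $(1-\tau)k$. Scale the resulting $\chi$ back and extend it by zero. The local terms of $\mathcal Q$ change by $O(\tau)\|g\|_2^2$. The same holds for $\|g\|^2_{H^{-1}}$. Indeed, by the maximum principle, the Green kernels of $-\partial_\sigma^2+k^2$ on $(-1,1)$ and on $(-1+\tau,1-\tau)$ differ by at most $\tau$ on the smaller interval. So the estimate persists for $\tau\le\tau_0$.
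\end{proof}

\end{document}
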